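\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\HH}{{\cal H}}

\begin{document}

\title{Convergence Rates and the Markov Limit of Non-sequential Recursive
Pair Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Non-sequential Recursive Pair Substitution (NSRPS) maps first order Markov
sequences to first order Markov sequences. We prove a quantitative extension
to all orders and to all finite strings. After $i\ge 2$ substitutions on any
string over $m$ letters, the entropy estimate based on pairs of symbols
exceeds the $k$-th order empirical entropy of the input by at most
$15\,m^k i^{-1/9}\log_2 i$ bits per letter. Earlier bounds decrease only
logarithmically in $i$. For fixed $m$ this gives a code whose overhead on $N$
letters is $O(m^kN^{18/19}\log N)$ bits. For stationary ergodic sources of
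positive entropy whose conditional block entropies converge like $o(1/k)$, we
deduce that the deviation from the Markov property tends to zero per
substituted symbol, and not only per original letter. The condition cannot be
weakened to $O(1/k)$, and for some ergodic sources the deviation diverges.
\end{abstract}

\maketitle

\section{Introduction}

The entropy of a source is the limit to which its output can be compressed,
and every compression scheme therefore doubles as an entropy estimator. How
useful such an estimator is depends on the speed with which it converges. Let
$X=(X_n)$ be a stationary ergodic source over an alphabet of $m\ge2$ letters.
We write $X_a^b=X_a\ldots X_b$ and take logarithms to base 2. The conditional
block entropies decrease to the entropy $h$, and we denote their errors by
\be
   \delta_k = H(X_0\,|\,X_{-k}^{-1}) - h .
\ee
For a single string $S=s_1\ldots s_N$, the corresponding quantity is the total
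$k$-th order empirical entropy
\be
   \HH_k(S)=\min_q \sum_{n=k+1}^N \log\frac{1}{q(s_n|s_{n-k}^{n-1})} .
                                                            \label{emp}
\ee
The minimum runs over all conditional distributions $q$, and is attained by
the observed relative frequencies.

Non-sequential recursive pair substitution (NSRPS) goes back to Ebeling and
Jim\'enez-Monta\~no \cite{ebeling}. It is also known as byte-pair encoding
\cite{gage} and as Re-Pair \cite{larsson}. Number the letters $1,\ldots,m$,
and start from a string $S_0$ of length $N$. In step $j$, select a pair of
symbols with the largest number of non-overlapping occurrences in $S_{j-1}$.
Ties may be broken in any way. Scanning from left to right, replace this pair
by the new symbol $m+j$. The result is $S_j$. We shall reserve the word
``letter'' for the original alphabet, and use ``symbol'' for the extended one.

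For a source, let $\lambda_i$ be the mean number of letters per symbol after
$i$ steps. Let $h_i$ be the entropy per symbol, and $h_i^{(2)}$ the entropy of
a symbol given its predecessor. Substitution conserves information, so
$h_i=\lambda_i h$. The NSRPS estimate of $h$ and the deviation from the Markov
property are
\be
   \hat h_i = \frac{h_i^{(2)}}{\lambda_i}, \qquad
   D_i = h_i^{(2)}-h_i = \lambda_i(\hat h_i-h).              \label{defD}
\ee
Thus $D_i$ is the information about the next symbol which is lost by
remembering only the present one.

Grassberger \cite{grass} proved that $D_i=0$ for all $i$ if the source is
first order Markov. He conjectured that this fixed point attracts other
sources, and he fitted $\hat h_i-h$ for written English by a power of $i$.
Benedetto, Caglioti, and Gabrielli \cite{bcg} proved that $\hat h_i\to h$ for
every ergodic source. This settles the conjecture if the deviation is counted
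per original letter. But for $h>0$ the length $\lambda_i$ grows like $\log i$,
so their theorem says that $D_i=o(\log i)$. It leaves open whether the
transition probabilities of the substituted sequence become those of a Markov
chain. Such a Markov approximation is used, for instance, in the recent
renormalization group treatment of Avalos and Can \cite{avalos}.

For individual strings, Re-Pair was compared with $\HH_k$ by Navarro and Russo
\cite{russo}, by Ochoa and Navarro \cite{ochoa}, and by Ga\'nczorz
\cite{gan1}. The most precise bound known to us is Theorem 1 of \cite{gan1}.
It charges each symbol $k\log m$ bits plus the entropy of its length. For
fixed $m$, this is an error per letter of order $(k+\log\log i)/\log i$.
Coding each phrase in the context of the previous one removes the first
charge, provided that all phrases have at least $k$ letters
\cite{grossi,gan2}. NSRPS gives no such guarantee. For other tokenizers
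applied to Markov sources, errors of order $1/\log i$ were obtained in
\cite{raja}, and the loss was bounded in terms of the frequency of short
contexts in \cite{fesh}.

The aim of this paper is to replace these logarithmic errors by a power. We
show in Sec.~II that, for every string, all $k\ge1$ and all $i\ge2$,
\be
   \HH_1(S_i)\le \HH_k(S_0)+15\,N m^k\, i^{-1/9}\log i .     \label{main}
\ee
An error this small survives multiplication by $\lambda_i$. We use this in
Sec.~III to prove that $D_i\to0$ for every ergodic source with $h>0$ and
$k\delta_k\to0$. There we also give lower bounds. They show that
$\delta_k=O(1/k)$ is not sufficient, and that $D_i$ can tend to infinity.

\section{NSRPS for arbitrary sequences}

Each symbol $u$ spells a word $\bar u$ in the original letters. We denote the
length of this word by $|u|$. A {\it cut} of $S_j$ is a place in $S_0$ where
one symbol of $S_j$ ends and the next begins. Substitutions remove cuts and
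never create them. A string $t_1\ldots t_r$ of symbols is {\it canonical} at
level $j$ if the first $j$ substitution rules, applied to the word
$\bar t_1\ldots\bar t_r$, produce $t_1\ldots t_r$. A canonical string of a
given level is therefore determined by the word it spells.

We begin with two known facts.

{\bf Lemma 1}: {\it Under NSRPS, no pair occurs in $S_j$ more than $2N/(j+1)$
times, overlapping occurrences included.}

{\bf Lemma 2}: {\it For any list of rules and at any level, (a) substrings of
a canonical string are canonical, and (b) a string of at least two symbols is
canonical if all its adjacent pairs are.}

Lemma 1 rests on the monotonicity of the largest pair count, which is standard
in work on Re-Pair \cite{larsson,russo}. Lemma 2(a) is essentially Lemma 2 of
\cite{grass}. Lemma 2(b) is contained in Theorem 2.1 of \cite{bcg}; see also
\cite{vieira}. We include the short proofs.

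{\it Proof of Lemma 1.} Let $n_j$ be the largest number of disjoint
occurrences of one pair in $S_j$. Step $j+1$ makes $n_j$ replacements.
Disjoint occurrences in $S_{j+1}$ of a pair of old symbols were already
present in $S_j$. Disjoint occurrences of a pair containing the new symbol use
different copies of that symbol. Hence $n_{j+1}\le n_j$, and
$(j+1)n_j\le n_0+\ldots+n_j\le N$. Admitting overlaps at most doubles a count.
$\Box$

{\it Proof of Lemma 2.} Let $g$ be the pass which replaces the pair $(u,v)$.
For nonempty strings $y,z$ we have $g(yz)=g(y)g(z)$, unless $g(y)$ ends with
$u$ and $z$ begins with $v$. In this exceptional case the cut between $y$ and
$z$ is removed. So the two sides of a surviving cut are processed
independently, which proves (a).

For (b), let $y_l$ be the string obtained from $\bar t_l$ alone after some
number of passes. Assume inductively that the whole word has become
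$y_1\ldots y_r$. Since $t_lt_{l+1}$ is canonical, the exceptional case does
not arise for $y_l,y_{l+1}$ in the next pass $g$. Working from the left, we
get $g(y_1\ldots y_r)=g(y_1)\ldots g(y_r)$. After the last pass $y_l=t_l$, by
(a). $\Box$

From now on we fix $k\ge1$ and $2\le i<N$. The only property of the rules that
we shall use is the following consequence of Lemma 1:
\be
   \text{no pair occurs in $S_j$ more than $2N/j$ times}     \label{P}
\ee
for $1\le j\le i$. Put
\be
   M=m^k,\qquad \epsilon = M\, i^{-1/9},
\ee
and assume for the moment that $\epsilon\le1/2$. Then $i\ge 2^{18}$ and
$m+1\le i^{1/9}$.

Let $q$ attain the minimum in Eq.~(\ref{emp}) for $S_0$. To each nonempty word
$x=x_1\ldots x_\ell$ we assign the weight
\be
   W(x)=\prod_{n=k+1}^{\ell}
        \frac{1}{(1-\epsilon)\,q(x_n|x_{n-k}^{n-1})}\;\in[1,\infty],
\ee
an empty product being 1. Apart from the factor $1-\epsilon$, these are the
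inverse phrase probabilities familiar from \cite{kosaraju,gan1}. They are
finite for words occurring in $S_0$, and they satisfy
\begin{align}
   W(xy)&\ge W(x)W(y),                                       \label{W1}\\
   \log W(S_0)&\le \HH_k(S_0)+2\epsilon N,                   \label{W2}\\
   \sum_x \frac1{W(x)}&\le M+\frac M\epsilon\le 2\,i^{1/9}.  \label{W3}
\end{align}
The first holds because every factor is at least 1. The second follows from
$-\log(1-\epsilon)\le2\epsilon$. For the third, there are fewer than $M$ words
shorter than $k$, and the words of length $k+r$ contribute $M(1-\epsilon)^r$.

We call a symbol $u$ {\it short} if $|u|<k$. We call a pair $(u,v)$ {\it bad}
if $u$ is short and $W(\bar v)<i^{10/9}$. Let $B$ be the total number of
occurrences of bad pairs in $S_i$. Under the assumptions just made, we have
two further lemmata.

{\bf Lemma 3}: $\HH_1(S_i)\le\log W(S_0)+\frac{10}{9}(B+2)\log i$.

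{\bf Lemma 4}: $B\le 12\,\epsilon N$.

A short symbol does not supply the $k$ letters of context which $q$ needs.
Lemma 3 says that this costs nothing if the next symbol has large weight,
since naming that symbol is then no more expensive than spelling it. So we
never have to show that short symbols are rare. Lemma 4 shows that the
remaining cases are rare. A short symbol can escape substitution in large
numbers only if its right neighbour keeps growing, and a neighbour which has
grown twice nearly always has large weight.

{\it Proof of Lemma 3.} As in \cite{bcg}, we consider the Markov chain which
has the same pair statistics as the substituted sequence. Write
$S_i=t_1\ldots t_R$. Let $n_u$ and $n_{uv}$ count the occurrences of $u$ and
of $(u,v)$ in $S_i$. Generate a random finite string $T$ as follows. Start
with $t_1$. From $u$, go to $v$ with probability $P_{uv}=n_{uv}/n_u$, and stop
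with the remaining probability. The latter is $1/n_u$ for $u=t_R$ and zero
otherwise.

The chain can reach its end from every state by following $S_i$. Hence $T$ has
finite mean length, and the expected numbers of visits are the unique solution
of $z_v={\bf 1}_{\{v=t_1\}}+\sum_u z_uP_{uv}$. The counts $n_u$ solve this
system. So the expected number of transitions $u\to v$ is $n_{uv}$, and
\be
   H(T)=\sum_{u,v}n_{uv}\log\frac{n_u}{n_{uv}}+\log n_{t_R}
       \ge\HH_1(S_i).                                        \label{HT}
\ee
By Lemma 2, every possible value of $T$ is canonical. Different values
therefore spell different words.

Now consider a machine which writes a word by random moves of three kinds:
\begin{itemize}
\item If at least $k$ letters have been written, append the letter $a$ with
probability $(1-\epsilon)\,q(a|\text{last $k$ letters})$.
\item Copy a symbol $w\le m+i$, i.e.\ append $\bar w$, with probability
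$i^{-10/9}$ for each $w$.
\item Stop, with probability $i^{-10/9}$.
\end{itemize}
Since $(m+i+1)\,i^{-10/9}\le 2i^{-1/9}\le\epsilon$, the probabilities of the
available moves always add up to at most 1. The same is then true of the
probabilities of all terminating runs.

To each value of $T$ we assign one run. First copy $t_1$. At a transition
$u\to v$, copy $v$ if $u$ is short, and otherwise write $\bar v$ letter by
letter. At the end, stop. The cost of a transition, i.e.\ minus the logarithm
of the probability of its moves, depends only on the pair:
\[
   c(u,v)=\begin{cases}
     \frac{10}9\log i, & |u|<k,\\[2pt]
     \log W(\bar u\bar v)-\log W(\bar u), & |u|\ge k .
   \end{cases}
\]
Different values of $T$ receive different runs, because the runs write
different words. Gibbs' inequality thus gives
\be
   H(T)\le 2\cdot\tfrac{10}9\log i+\sum_{u,v}n_{uv}\,c(u,v). \label{gibbs}
\ee

The last sum can be evaluated along $S_i$ itself. Indeed, $\log W(S_0)$ is a
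sum of nonnegative terms, one for each position $n>k$ of $S_0$. Consider an
occurrence of a pair $(u,v)$ which is not bad. If $|u|\ge k$, then $c(u,v)$ is
exactly the sum of the terms at the positions covered by $v$. If $|u|<k$, then
$c(u,v)\le\log W(\bar v)$, which is at most that sum. These occurrences
together cost at most $\log W(S_0)$. Each bad occurrence costs
$\frac{10}9\log i$. The lemma follows from Eqs.~(\ref{HT}) and (\ref{gibbs}).
$\Box$

{\it Proof of Lemma 4.} We identify an occurrence of a bad pair $(u,v)$ with
the cut between $u$ and $v$. This cut is present at all earlier levels. We
inspect it at the three levels
\[
   j_r=\lceil i^{(7+r)/9}\rceil,\qquad r=0,1,2,
\]
the last of which is $i$. Let $(a_r,b_r)$ be the pair which meets at the cut
in $S_{j_r}$. Then $b_2=v$. Each $a_r$ is short, because $\bar a_r$ is a
suffix of $\bar u$.

By Lemma 2(a), a symbol or an adjacent pair occurring in $S_j$ is determined
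by the word it spells. In particular, at most $m+\ldots+m^{k-1}\le M-1$ short
symbols occur at any one level.

Suppose first that $b_{r+1}=b_r$, for $r=0$ or $r=1$. Then $b_{r+1}$ is among
the first $m+j_r\le2i^{(7+r)/9}$ symbols. So $(a_{r+1},b_{r+1})$ belongs to a
fixed set of at most $2Mi^{(7+r)/9}$ pairs. By (\ref{P}), each of them occurs
at most $2Ni^{-(8+r)/9}$ times in $S_{j_{r+1}}$. This accounts for at most
$4\epsilon N$ cuts for each of the two values of $r$.

At every other bad cut, the symbol on the right has grown at least twice since
level $j_0$. Then $v$ covers at least three consecutive symbols of $S_{j_0}$.
Call the first three $b_0,c,d$. By Eq.~(\ref{W1}),
\[
   W(\bar b_0)\,W(\bar c\,\bar d)\le W(\bar v)<i^{10/9}.
\]
Hence $\bar b_0$ or $\bar c\,\bar d$ belongs to the set
\[
   \Omega=\{x:\;W(x)<i^{5/9}\}.
\]
By Eq.~(\ref{W3}) we have $|\Omega|\le2i^{6/9}$. In the first case there are
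at most $(M-1)|\Omega|$ possibilities for the pair $(a_0,b_0)$. In the second
there are at most $|\Omega|$ possibilities for the pair $(c,d)$. In either
case, the position of this pair in $S_{j_0}$ determines the cut. By (\ref{P}),
the number of these cuts is at most
\[
   M\,|\Omega|\cdot 2N i^{-7/9}\le4\epsilon N .
\]
The three contributions add up to $12\epsilon N$. $\Box$

We can now state the main result.

{\bf Theorem 1}: {\it Let $S_0$ be any string of length $N$ over $m\ge2$
letters, and let $2\le i<N$. Let $S_i$ be obtained by $i$ steps of NSRPS or,
more generally, by any $i$ pair substitutions satisfying (\ref{P}). Then for
every $k\ge1$
\[
   \HH_1(S_i)\le\HH_k(S_0)+15\,Nm^k\,i^{-1/9}\log i .
\]}

{\it Proof.} Let $\epsilon\le1/2$. By Lemmata 3 and 4 and Eq.~(\ref{W2}),
\[
   \HH_1(S_i)-\HH_k(S_0)\le
   2\epsilon N+\tfrac{10}9(12\epsilon N+2)\log i .
\]
Since $\epsilon N\ge2$ and $\log i\ge18$, this is at most
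$15\epsilon N\log i$. If $\epsilon>1/2$, we use instead
$\HH_1(S_i)\le N\log(m+i)$. From $m+i\le mi\le\epsilon\, i^{10/9}$ we get
$\log(m+i)\le\epsilon+\frac{10}9\log i\le4\epsilon\log i$. $\Box$

The algorithm does not know $k$. A single run thus competes with all orders
$k\le\frac1{10}\log_m i$ at once, with an error of $O(i^{-1/90}\log i)$ per
letter. Since the theorem holds for finite $N$, we can also include the cost
of describing the rules and the pair statistics.

{\bf Corollary}: {\it Fix $m$, and stop NSRPS after
$i=\lceil N^{9/19}\rceil$ steps, or earlier if only one symbol is left.
(a) Coding the final string by its pair statistics gives a prefix code of
length at most
\[
   \HH_k(S_0)+O(m^kN^{18/19}\log N),
\]
uniformly in $S_0$ and $k\ge1$. (b) If $S_0=X_1^N$ comes from a stationary
ergodic Markov source of any finite order, then almost surely
$\HH_1(S_i)/N=h+O(N^{-1/19}\log N)$.}

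{\it Proof.} Write down $N$, the rules, the length and first symbol of the
final string, and the table of all $n_{uv}$. This takes $O(i^2\log N)$ bits.
An arithmetic code \cite{cover} then needs at most $\HH_1(S_i)+2$ more bits.
If the procedure ended early, $\HH_1$ of the final string is zero. Otherwise
Theorem 1 applies. This proves (a).

For (b), let $\mu$ be the law of the source, of order at most $k$, and put
$J=-\log\mu(S_0)$. The law of the iterated logarithm for finite Markov chains
gives $J=Nh+O(N^{2/3})$ almost surely. The upper bound follows from Theorem 1,
because $\HH_k(S_0)\le J$. For the lower bound we use Barron's argument
\cite{barron}. By Kraft's inequality, the code is shorter than $J-2\log N$
with probability at most $N^{-2}$. Almost surely this happens for finitely
many $N$ only, and for all other $N$ we have
$\HH_1(S_i)\ge J-O(N^{18/19}\log N)$. $\Box$

For fixed $m$ and $k$, the overhead in (a) should be compared with the bound
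$O(N\log\log N/\log N)$ obtained in \cite{gan1} for stopped Re-Pair with
single-symbol statistics.

\section{The Markov limit for stationary sources}

In this section $X$ is stationary and ergodic, with law $\mu$ and entropy
$h>0$. Constants in $O(\cdot)$ and in $\asymp$ (equality up to constant
factors, for large arguments) may depend on the source.

We apply the rules to the two-sided sequence. A rule for a pair $(u,u)$ treats
each run of $u$'s from its left end. All runs are almost surely finite, since
an infinite run would force $X$ to be periodic. The substitutions commute with
the shift. Let $\nu_j(u,v)$ be the rate, per original letter, at which the
pair $(u,v)$ occurs after $j$ steps. Thus $\sum_{u,v}\nu_j(u,v)=1/\lambda_j$.
Step $j+1$ selects a pair with the largest rate $f_j$ of replacements. The
proof of Lemma 1, with rates in place of counts, gives
\be
   \nu_j(u,v)\le2f_j\le\frac2{j+1}.                          \label{rates}
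\ee
The identity $h_j=\lambda_jh$ is Abramov's formula for the present situation
(Theorem 3.1 of \cite{bcg}).

We shall need two consequences. The first is
\be
   \lambda_i\asymp\log i .                                   \label{lambda}
\ee
The upper bound follows from $\lambda_ih=h_i\le\log(m+i)$. For the lower
bound, put $\ell=\frac12\log_m i$. At most $2\sqrt i$ of the occurring pairs
spell a word of length $\le\ell$, and by Eq.~(\ref{rates}) their total rate is
at most $4/\sqrt i$. The others have total rate at most $2/\ell$, because each
letter lies in two pairs. Hence $1/\lambda_i=O(1/\log i)$.

The second is a lower bound on $f_j$. There are at most $(m+j)^2$ pairs at
level $j$, and $\lambda_j\le (m+j)/h$. So for $j\le i$
\be
   f_j\ge\frac{1}{2\lambda_j(m+j)^2}\ge\frac{h}{2(m+i)^3}.   \label{flow}
\ee

{\bf Theorem 2}: {\it For every stationary ergodic source with $h>0$, all
$k\ge1$ and all $i\ge2$,
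\be
   0\le\hat h_i-h\le\delta_k+15\,m^k\,i^{-1/9}\log i .       \label{upper}
\ee
If $k\delta_k\to0$, then $D_i\to0$. If $\delta_k$ decays exponentially, then
$\hat h_i-h$ and $D_i$ are $O(i^{-\alpha})$ for some $\alpha>0$. For Markov
sources of any finite order, $D_i=O(i^{-1/9}\log^2 i)$.}

{\it Proof.} The left inequality is $h_i\le h_i^{(2)}$. For the right one, fix
$i$. Let $S_0$ be the stretch of $X$ between the first and the $R$-th cut of
level $i$ to the right of the origin. Both cuts survive all $i$ passes, so the
rules act on $S_0$ exactly as they do inside $X$. Let $R\to\infty$. By the
ergodic theorem, the pair counts in $S_j$ divided by $N$ tend to
$\nu_j(u,v)<2/j$. Hence (\ref{P}) holds for all large $R$. Likewise
$\HH_1(S_i)/N\to\hat h_i$ and $\HH_k(S_0)/N\to h+\delta_k$. Theorem 1 now
gives Eq.~(\ref{upper}).

With $k=\lfloor\frac1{10}\log_m i\rfloor$, Eqs.~(\ref{defD}), (\ref{lambda})
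and (\ref{upper}) give
\be
   D_i=O\!\left(k\delta_k+i^{-1/90}\log^2 i\right).          \label{Dbound}
\ee
This proves the next two claims. For the last one, take a fixed $k$ with
$\delta_k=0$. $\Box$

Since $\delta_k$ is nonincreasing, the condition $k\delta_k\to0$ holds
whenever the excess entropy $\sum_{k\ge0}\delta_k$ is finite. This sum is the
mutual information between past and future \cite{crutch}. For a hidden Markov
source it is at most the logarithm of the number of states. Thus $D_i\to0$ for
every ergodic finite state hidden Markov source of positive entropy.

The convergence $D_i\to0$ has a direct meaning for the distribution of the
symbols. Compare the law of $r\ge2$ consecutive symbols with their law under
the Markov chain having the same pair probabilities. By the chain rule, the
relative entropy is at most $(r-2)D_i$. By Pinsker's inequality \cite{cover},
the total variation distance between the two laws then tends to zero for each
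fixed $r$.

We turn to lower bounds. We say that the source has {\it exponentially small
word probabilities} if there are $C,c>0$ such that
\be
   \mu(x_1\ldots x_n)\le C\,2^{-cn}\quad\text{for all words.} \label{E}
\ee
This implies $h\ge c>0$.

{\bf Theorem 3}: {\it For every stationary ergodic source satisfying
(\ref{E}) there is a constant $K>0$ such that, for all $i\ge2$ and all
integers $L\ge K\log i$,
\be
   \hat h_i-h\ge\delta_{3L}-\frac{2\log L}{L}.               \label{lower}
\ee
For such a source, $D_i$ can stay bounded only if
$\delta_k=O(k^{-1}\log k)$. If $\delta_k\asymp k^{-\beta}$ with $0<\beta<1$,
then $\hat h_i-h\asymp(\log i)^{-\beta}$ and $D_i\to\infty$.}

{\bf Theorem 4}: {\it For every $\beta>0$ there is a stationary ergodic source
over four letters, satisfying (\ref{E}), for which
\[
   \delta_k\asymp k^{-\beta},\qquad D_i\asymp(\log i)^{1-\beta}.
\]}

Theorem 3 shows that, under (\ref{E}), the condition of Theorem 2 is necessary
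up to a logarithmic factor. The case $\beta=1$ of Theorem 4 shows that
$o(1/k)$ cannot be replaced by $O(1/k)$. The cases $\beta<1$ give ergodic
sources whose deviation from the Markov property grows without bound under
NSRPS.

In both proofs we describe the substituted sequence letter by letter. Let
$Y_n$ consist of the level $i$ symbol which covers position $n$, together with
the offset of $n$ within it. The process $Y$ is a stationary coding of $X$,
and $X_n$ is a function of $Y_n$. Hence $Y$ has entropy $h$. Moreover $Y_0$
determines $Y_1$ unless a symbol ends at position 0, so that
$H(Y_1|Y_0)=\hat h_i$. It follows that
\be
   H(Y_1^n|Y_0)\le n\hat h_i ,\qquad H(Y_1^n|Y_{\le0})=nh .  \label{Y}
\ee

{\it Proof of Theorem 3.} A symbol $w$ created in step $j+1\le i$ has
$\mu(\bar w)\ge f_j$. By Eqs.~(\ref{flow}) and (\ref{E}), all symbols
therefore have length at most $K\log i\le L$, for a suitable $K$.

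By Eq.~(\ref{Y}) and stationarity,
\begin{align*}
   H(X_1^{2L}|Y_0)&\le H(Y_1^L|Y_0)+H(X_{L+1}^{2L}|Y_L)\\
                  &\le L\hat h_i+H(X_1^L|Y_0).
\end{align*}
Subtracting the last term gives $H(X_{L+1}^{2L}|X_1^L,Y_0)\le L\hat h_i$.

Put $V=X_{1-L}^L$. The symbol covering position 0 lies inside this window, and
there are at most $L$ possibilities for each of its two ends. The ends and $V$
determine its word, and hence $Y_0$. Thus $H(Y_0|V)\le2\log L$, and
\[
   L(h+\delta_{3L})\le H(X_{L+1}^{2L}|V)\le L\hat h_i+2\log L .
\]
The left inequality holds because, in the chain rule, each of the $L$ letters
is conditioned on fewer than $3L$ predecessors. This proves
Eq.~(\ref{lower}).

If $D_i$ is bounded, then $\hat h_i-h=O(1/\log i)$ by Eq.~(\ref{lambda}).
Taking $i=\lfloor2^{L/K}\rfloor$ gives $\delta_{3L}=O(L^{-1}\log L)$, and
monotonicity extends this to all indices. The last claim follows from
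Eq.~(\ref{lower}) with $L=\lceil K\log i\rceil$, together with
Eqs.~(\ref{lambda}) and (\ref{Dbound}). $\Box$

{\it Proof of Theorem 4.} The letters are $0$, $1$, and two markers $\#$ and
$*$. We concatenate independent blocks $\#\,U*U$. Here $U$ is a uniformly
random binary word, whose length $\ell\ge1$ has probability proportional to
$\ell^{-2-\beta}$. The mean block length is finite. Let $X$ be the stationary
version of this regenerative process, which is ergodic.

Markers are never adjacent, and each random bit is used twice. So, given the
positions of all markers, any $n$ consecutive letters contain at least
$(n-1)/4$ independent fair bits. Hence
\be
   \mu(x_1\ldots x_n)\le2^{-(n-1)/4},                        \label{cyl}
\ee
which is (\ref{E}).

If the window $X_{-k}^{-1}$ contains $\#$, then earlier letters give no further
information on $X_0$. Otherwise they give at most 2 bits, and the window lies
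in one block of length $2\ell+2>k$. Therefore
\[
   \delta_k=O\Big(\sum_{2\ell+2>k}\ell^{-1-\beta}\Big)=O(k^{-\beta}).
\]
By Eq.~(\ref{Dbound}), $D_i=O((\log i)^{1-\beta})$.

For the lower bound, recall from the previous proof that all symbols have
length at most $K\log i$. So $Y_0$ takes at most $Q=(m+i)\lceil K\log i\rceil$
values. Put $n=\lceil16\log Q\rceil\asymp\log i$. Let $F$ be the event that
the positions $1,\ldots,n$ all lie in the second copy of some $U$. Then
\[
   {\rm prob}(F)\asymp\sum_{\ell\ge n}(\ell-n+1)\,\ell^{-2-\beta}
                \asymp n^{-\beta}.
\]
The past $X_{\le0}$ determines whether $F$ occurs, and on $F$ it determines
$X_1^n$. By Eq.~(\ref{Y}) and data processing,
\begin{align}
   n(\hat h_i-h)&\ge I(Y_1^n;Y_{<0}\,|\,Y_0)\nonumber\\
                &\ge I(X_1^n;X_{\le0}\,|\,Y_0).              \label{MI}
\end{align}
Write $p(\cdot|y)$ for the law of $X_1^n$ given $Y_0=y$. The last mutual
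information is the mean relative entropy of the law of $X_1^n$ given
$(X_{\le0},Y_0)$ with respect to $p(\cdot|Y_0)$. This relative entropy is
always nonnegative. On $F$ the first law is a point mass, and the relative
entropy equals $-\log p(X_1^n|Y_0)$.

For each $y$, at most $2^{n/8}$ words have $p(x|y)>2^{-n/8}$. The event
$p(X_1^n|Y_0)>2^{-n/8}$ thus confines $X_1^n$ to a fixed set of at most
$Q2^{n/8}\le2^{3n/16}$ words. By Eq.~(\ref{cyl}), its probability is at most
$2^{1-n/16}$. Equation (\ref{MI}) now gives
\[
   \hat h_i-h\ge\tfrac18\left({\rm prob}(F)-2^{1-n/16}\right)
             \asymp(\log i)^{-\beta}.
\]
With Eq.~(\ref{lambda}), this is the lower bound on $D_i$. Inserting it into
Eq.~(\ref{upper}) with $i=m^{10k}$ shows finally that $\delta_k$ is at least a
constant times $k^{-\beta}$. $\Box$

Let us check, lastly, that the error term in Eq.~(\ref{upper}), and hence in
Theorem 1, cannot decrease faster than every power of $i$. Given $i$, put
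$\eta=(i+3)^{-3}/5$ and consider the following second order Markov source on
$\{0,1,\#\}$. A bit is followed by $\#$ with probability $\eta$, and otherwise
by a fresh fair bit. The bit after $\#$ repeats the bit before it. Then
$\delta_2=0$, $h\ge1/2$, and $\mu(\#)=\eta/(1+\eta)$. By Eq.~(\ref{flow}) we
have $f_j>\mu(\#)$ for $j\le i$, so none of the first $i$ rules involves $\#$.
Consequently
\[
   \hat h_i-h\ge I(X_1;X_{-1}|Y_0)\ge\mu(\#)\ge\tfrac1{10}(i+3)^{-3}.
\]

\section{Conclusions}

We have shown that $i$ steps of NSRPS transfer the correlations of any string,
up to a range proportional to $\log_m i$, into the statistics of neighbouring
symbols. The loss per letter is bounded by a negative power of $i$. For
ergodic sources with $h>0$ and $\delta_k=o(1/k)$, this makes the Markov fixed
point of \cite{grass} attractive in the strong sense $D_i\to0$. In this sense
it does not attract all ergodic sources, although it does so in the sense of
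\cite{bcg}.

The results also bear on extrapolation. The power law in $i$ fitted in
\cite{grass} holds as an upper bound, with some exponent, when the block
entropies converge exponentially. But if $\delta_k\asymp k^{-\beta}$ with
$0<\beta<1$ and (\ref{E}) holds, the true convergence is a power of $\log i$.
These are asymptotic statements. Our constants are too large to say anything
about English text after a few thousand substitutions. Nor does the code of
Sec.~II match direct context modelling, whose overhead for fixed $m$ and $k$
is logarithmic in $N$.

Two mathematical questions remain open. The best exponent in Theorem 1 lies
between $1/9$ and $3$, and we have no reason to believe that $1/9$ is optimal.
Also, for sources satisfying (\ref{E}) with $\delta_k$ between $1/k$ and
$k^{-1}\log k$, we have excluded $D_i\to0$ only in an example. We do not know
whether $k\delta_k\to0$ is necessary for each such source.

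\end{document}
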